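# SLOWLY COOLED GIBBS K-MEANS SOLVES RANDOM MIXTURE REGRESSION WITH MANY RESPONSES IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gibbs sampling with simulated annealing K-means has been proposed for minimizing the Within-Cluster Sum of Squares (WCSS) in mixtures of multivariate linear regressions. Its existing guarantee uses logarithmic cooling and gives no polynomial bound on the running time. We prove that the same sampler, with a small prior variance and slow geometric cooling, finds the exact global minimizer with high probability in time polynomial in the sample size $n$, the dimensions and the number of components $K$. It uses exactly $K$ clusters and may start anywhere. The theorem assumes Gaussian predictors, bounded noise variance, nearly orthogonal regression matrices of high stable rank, and separated component strengths. It covers random mixtures with uniformly drawn weights and Gaussian coefficients when the numbers of predictors and responses satisfy $p\ge q\ge\mathrm{poly}(K,\log n)$ and $n\ge pq^{2/3}\,\mathrm{poly}(K,\log n)$. As the temperature falls, the components condense one at a time, and a weak repulsion steers each into an unused cluster. If also $n\le pq/\mathrm{poly}(K,\log n)$, then on the same data K-means started from a random partition never changes a label.

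## 1 INTRODUCTION

A mixture of multivariate linear regressions describes a population made of $K$ hidden groups, each with its own linear map from $p$ predictors to $q$ responses (De Veaux, 1989). The usual fitting methods, EM and K-means, are local. Global convergence of EM is known for two symmetric components (Kwon et al., 2019), while guarantees for many components assume a start near the truth (Kwon & Caramanis, 2020). For Gaussian mixtures, randomly started EM can fail with probability $1-e^{-\Omega(K)}$ (Jin et al., 2016), and the global guarantee of Zhou et al. (2025) uses extra components.

Anonymous (n.d.) proposed to remove the dependence on the start by replacing both K-means steps with Gibbs updates and lowering a temperature. In their simulations this method succeeds where K-means stays near chance. Their theorem bounds the failure probability after $t$ sweeps by $C^*\exp(-C^{**}(\log t)^\alpha)$, with $\alpha<1$ and constants that depend on the data. Like the general theory of annealing (Hajek, 1988), it waits for the chain to cross every barrier. It leaves open whether annealing is fast, and why it should outperform K-means.

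Recent polynomial-time results do not answer these questions. Cao et al. (2026) learn scalar-response mixtures through high-order moments. Kumar et al. (2026) sample the posterior of a random mixture, after locating the parameters with a separate estimator. Mou et al. (2019) treat a modified posterior with two symmetric components. Polynomial bounds are also known for Metropolis on planted bisection (Jerrum & Sorkin, 1998), and for annealed starts or schedules in a single mean-field Potts model with a fixed number of colors (Blanca et al., 2024; He et al., 2026). A mixture poses a further problem: $K$ components must choose $K$ different clusters. Independent uniform choices would succeed with probability $K!/K^K$.

We show that slow cooling solves this matching problem when there are many responses, the regression matrices are nearly orthogonal, and the component strengths are distinct. Under a tight ridge prior, the labels of each component behave like a separate mean-field Potts model with its own transition temperature. The components therefore condense in turn. A used cluster repels the later components only weakly, but the repulsion is decisive at the moment one of them becomes unstable. To our knowledge, this is the first guarantee for this algorithm that is polynomial in $K$ and holds from every start. We also prove that K-means and EM from a random partition are frozen on a range of the same instances.

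The view of annealed clustering as a cascade of phase transitions is due to Rose et al. (1990). Our argument for leaving unstable states builds on the entropy-dissipation method of Balasubramanian et al. (2022) and Liu et al. (2024). The final K-means contraction follows the approach of Lu & Zhou (2016). Silva-Sánchez & Lederman (2025) and Lederman et al. (2026) identified the freezing of K-means in Gaussian location mixtures.

## 2 MODEL AND ALGORITHM

We observe $n$ independent pairs of row vectors from
$$y_i=x_iB_{z_i}+\epsilon_i,\qquad x_i\sim N(0,I_p),\quad \epsilon_i\sim N(0,\sigma^2I_q),\quad P(z_i=k)=w_k, \tag{1}$$
where $x_i,\epsilon_i,z_i$ are independent, $B_k\in\mathbb R^{p\times q}$ and $K\ge2$. The labels $z_i$ are hidden. For coefficients $\theta=(\theta_1,\dots,\theta_K)$ and labels $u\in\{1,\dots,K\}^n$, the WCSS is
$$J(\theta,u)=\sum_{i=1}^n|y_i-x_i\theta_{u_i}|^2 .$$

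We call $\mathcal I_k=\{i:z_i=k\}$ a *component* and $S_j=\{i:u_i=j\}$ a *cluster*. For a set $S$, the matrices $X_S,Y_S$ stack the rows indexed by $S$, and $G_S=X_S^\top X_S$.

A *sweep* at temperature $T=2\tau$, with prior variance $\kappa$ and $\lambda=\tau/\kappa$, is the update of Anonymous (n.d.):

1. Set $\theta_j=(G_{S_j}+\lambda I)^{-1}X_{S_j}^\top Y_{S_j}+\xi_j$, where the columns of the $\xi_j$ are independent with law $N(0,\tau(G_{S_j}+\lambda I)^{-1})$.
2. Draw the labels independently, with $P(u_i=j)=r_{ij}\propto\exp(-|y_i-x_i\theta_j|^2/T)$.

A *K-means step* fits least squares in each cluster and then assigns each observation to a smallest residual.

> **Algorithm 1: Gibbs K-means with slow cooling**
> Input: data, $K$, $\kappa$, temperatures $T_1\ge\dots\ge T_L>0$, an integer $M$, and any initial labels.
> For $\ell=1,\dots,L$, perform $M$ sweeps at temperature $T_\ell$.
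> Perform $\lceil\log_2n\rceil+1$ K-means steps and output $(\theta,u)$.

The sweep is unchanged from the original method, whose implementation also ends at zero temperature. The cooling schedule is new.

## 3 MAIN RESULTS

### 3.1 Notations and assumptions

We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Throughout, $C$ and $R_0$ are sufficiently large absolute constants, and $R$ is any number with $R\ge\max\{K,\log n,R_0\}$. Put
$$\beta_k=\frac{\|B_k\|_F^2}{q},\qquad \mu=\max_{k\ne l}\frac{|\langle B_k,B_l\rangle|}{q},\qquad \omega=\sqrt{\frac{n\kappa}{q}},$$
$$\eta_0=\mu+q^{-1/2}+\sqrt{p/n},\qquad \eta=\eta_0+\kappa p .$$

**Assumption 1** (Scale). *$\sigma\le1$, and $\|B_k\|\le1$, $\beta_k\ge1/R$, $w_k\ge1/R$ for all $k$.*

**Assumption 2** (Distinct strengths). *The components can be numbered so that $w_k\beta_k\ge(1+1/R)\,w_{k+1}\beta_{k+1}$ for $k<K$.*

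**Assumption 3** (Near orthogonality, many responses and a tight prior). *$R^C\eta\le\omega\le R^{-C}$.*

Here $\omega$ measures the repulsion between components, and $\eta$ measures the errors that it must dominate.

### 3.2 Theorem about estimation quality and classification accuracy

We first identify the global minimizer. Let $\hat B_k$ be the least squares fit on the true component $\mathcal I_k$.

**Theorem 3.1.** *Suppose Assumption 1 holds and $\eta_0\le R^{-C}$. With probability at least $1-1/R$, the global minimizer of $J$ is unique up to relabeling and equals $((\hat B_1,\dots,\hat B_K),z)$, and*
$$\|\hat B_k-B_k\|_F^2\le\frac{4\sigma^2(pq+3\log n)}{w_kn}\qquad\text{for all }k. \tag{2}$$

### 3.3 Theorems about algorithm convergence

**Theorem 3.2.** *Suppose Assumptions 1–3 hold and the schedule satisfies*
$$T_1\ge q,\qquad T_{\ell+1}\ge(1-R^{-3})T_\ell,\qquad T_L\le q/n,\qquad M\ge R^Cn,\qquad LM\le n^5 .$$
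*Then for any initial labels, which may depend on the data, Algorithm 1 outputs the exact global minimizer of $J$ with probability at least $1-2/R$. On this event, up to relabeling, every label is correct and (2) holds.*

One admissible schedule is
$$T_\ell=q(1-R^{-3})^{\ell-1},\qquad L=\lceil R^4\rceil+1,\qquad M=\lceil R^Cn\rceil. \tag{3}$$
It uses at most $2R^{C+4}n$ sweeps, each of polynomial cost. It does not require the values of the weights, the noise level or the transition temperatures.

**Corollary 3.3** (Random mixtures). *Let $w$ be uniform on the simplex. Independently, let the entries of the $B_k$ be i.i.d. $N(0,1/(9p))$. Suppose*
$$\sigma\le1,\qquad p\ge q\ge R^{7C},\qquad n\ge R^{7C}pq^{2/3}.$$
*With $\kappa=q^{1/3}/n$ and schedule (3), the conclusion of Theorem 3.2 holds with probability at least $1-2K^2/R$.*

## 4 COMPARISON WITH K-MEANS AND EM

At low temperature, an observation pulls the fit of its own cluster toward itself. With many responses, this effect can outweigh all the information in a random partition.

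**Theorem 4.1.** *Suppose Assumption 1 holds, $\mu\le1/(2R)$, $q\le p$ and $R^Cp\le n\le pq/R^C$. Draw the initial labels uniformly, independently of the data. With probability at least $1-1/R$:*

*(a) K-means never changes a label.*

*(b) EM with equal mixing weights, and a common variance parameter that stays in $(0,R]$, keeps every responsibility within $n^{-10}$ of its initial value forever.*

Consider the random mixture of Corollary 3.3 with $R^{7C}pq^{2/3}\le n\le pq/R^C$. This range is nonempty once $q\ge R^{25C}$. There, annealing classifies every observation correctly, while randomly started K-means and EM return their initial guess.

## 5 DISCUSSION

For random mixtures with many responses, annealed Gibbs K-means reaches the exact least squares optimum in polynomial time, without restarts or spare clusters. The ridge prior, originally introduced to make the conditional distributions proper, is essential to our proof because it decouples the components.

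The result concerns this algorithm, and we do not claim that the instances are hard for spectral methods. The exponent $C$ is large and has not been optimized. Our theorems do not cover tied strengths, strongly correlated regression matrices, or the values $q\in\{2,3\}$ in the simulations of Anonymous (n.d.).

## REFERENCES

Anonymous. Gibbs sampling with simulated annealing K-means for mixture regression. ICLR submission, n.d.

K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, and M. Zhang. Towards a theory of non-log-concave sampling. *COLT*, 2022.

A. Blanca, R. Gheissari, and X. Zhang. Mean-field Potts and random-cluster dynamics from high-entropy initializations. arXiv:2404.13014, 2024.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

Y. Cao, H. Qi, and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967, 2026.

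R. De Veaux. Mixtures of linear regressions. *Computational Statistics & Data Analysis*, 8, 1989.

B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13, 1988.

Y. He, T. Jiang, Z. Lei, S. Wang, and C. Zhang. Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877, 2026.

M. Jerrum and G. Sorkin. The Metropolis algorithm for graph bisection. *Discrete Applied Mathematics*, 82, 1998.

C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, and M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.

S. Kumar, P. Sarkar, K. Tian, and Y. Zhu. Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319, 2026.

J. Kwon and C. Caramanis. EM converges for a mixture of many linear regressions. *AISTATS*, 2020.

J. Kwon, W. Qian, C. Caramanis, Y. Chen, and D. Davis. Global convergence of the EM algorithm for mixtures of two component linear regression. *COLT*, 2019.

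R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. Wu. Locally stationary distributions. arXiv:2405.20849, 2024.

Y. Lu and H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv preprint, 2016.

W. Mou, N. Ho, M. Wainwright, P. Bartlett, and M. Jordan. Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153, 2019.

K. Rose, E. Gurewitz, and G. Fox. Statistical mechanics and phase transitions in clustering. *Physical Review Letters*, 65, 1990.

D. Silva-Sánchez and R. Lederman. An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

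M. Zhou, W. Xu, M. Fazel, and S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv preprint, 2025.

## A PROOFS OF THE THEOREMS

We write $O^*(x)$ for a quantity of absolute value at most $R^{c_0}x$, where $c_0$ is an absolute constant **that does not depend on $C$**. The constant $C$ is chosen last. Under Assumption 3, the quantities $O^*(\sqrt\omega)$ and $O^*(\eta/\omega)$ are therefore smaller than any fixed power of $1/R$. Assumption 3 also gives $n\ge R^{4C}$ and $\omega\ge n^{-1/2}$. Factors of $K$ and $\log n$ are absorbed in $O^*$. The standard concentration inequalities we use are in Vershynin (2018) and Boucheron et al. (2013).

### A.1 Proof of Theorem 3.1

Let $n_k=|\mathcal I_k|$ and $\hat w_k=n_k/n$.

**Lemma A.1.** *Under the hypotheses of Theorem 3.1, with probability at least $1-1/R$, the following hold for all $i,k,l$ and all sets $S$.*

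*(a) $\hat w_k=w_k+O^*(n^{-1/2})$, $\|X\|^2\le4n$, $G_{\mathcal I_k}\succeq(w_kn/2)I$ and $|x_i|^2=O^*(p)$.*

*(b) If $|S|\le R^{-10}n$ then $\|X_S\|^2\le R^{-8}n$. If $|S|\ge R^{-14}n$ then $G_S\succeq R^{-43}nI$.*

*(c) Each of $\langle x_iB_k,x_iB_l\rangle-\langle B_k,B_l\rangle$, $\langle x_iB_k,\epsilon_i\rangle$ and $|\epsilon_i|^2-\sigma^2q$ is $O^*(\sqrt q)$.*

*(d) $\|\sum_{i\in S}(x_i^\top x_i-I)B_k\|_F+\|\sum_{i\in S}x_i^\top\epsilon_i\|_F=O^*(\eta_0n\sqrt q)$.*

*(e) $|x_i(\hat B_k-B_k)|=O^*(\eta_0\sqrt q)$, and (2) holds.*

*Proof.* Part (a) follows from Hoeffding's inequality and the singular value bounds for Gaussian matrices. Part (c) is the Hanson–Wright inequality.

For the first claim in (b), use $P(\|X_S\|>\sqrt{|S|}+\sqrt p+t)\le e^{-t^2/2}$ and a union bound over sets of size $\lfloor R^{-10}n\rfloor$. For the second, put $\vartheta=R^{-14}$. The slabs $\{x:|xv|\le\vartheta/4\}$ with $|v|=1$ have Gaussian measure at most $\vartheta/5$ and form a class of VC dimension $O(p)$. Hence each contains at most $\vartheta n/2$ observations, which gives $v^\top G_Sv\ge\vartheta^3n/32$.

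For (e), condition on $X$ and $z$. The columns of $\hat B_k-B_k$ are then independent $N(0,\sigma^2G_{\mathcal I_k}^{-1})$, and chi-square tail bounds apply. Each of the failure probabilities so far can be made $O(1/n)$.

For (d), let $\zeta_i$ be either summand. It is centered, $\mathbb E\|\zeta_i\|_F^2\le2pq$, and $\mathbb E\langle\zeta_i,Q\rangle^2\le2$ when $\|Q\|_F=1$. Symmetrization and contraction give
$$\mathbb E\max_S\Big\|\sum_{i\in S}\zeta_i\Big\|_F=\mathbb E\sup_{\|Q\|_F=1}\sum_i\langle\zeta_i,Q\rangle_+\le\sqrt2\,n+2\sqrt{2npq}\le3\eta_0n\sqrt q .$$
Apply Markov's inequality with factor $R^3$ to each of the $K+1$ sums. □

We work on this event through Section A.5. By (c) and (e), $|y_i|^2\le3q$ and $|y_i-x_i\hat B_j|\le3\sqrt q$. Call $u$ *close* if it differs from $z$ in at most $R^{-10}n$ places.

**Lemma A.2.** *If $u$ is close, then $|S_j|\ge n/(4R)$ and $G_{S_j}\succeq\frac n{4R}I$ for all $j$. A K-means step from $u$, with any tie-breaking, at least halves the number of wrong labels.*

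*Proof.* The first claims follow from (a) and (b). Let $s$ be the number of wrong labels and let $\theta_j$ be the least squares fit on $S_j$. The normal equations for $\hat B_j$ give
$$\theta_j-\hat B_j=G_{S_j}^{-1}\sum_{i\in S_j\triangle\mathcal I_j}\pm\,x_i^\top(y_i-x_i\hat B_j).$$
By (b), $\|\theta_j-\hat B_j\|_F\le12R^{-3}\sqrt{sq/n}$. Hence $\sum_{i,j}|x_i(\theta_j-\hat B_j)|^2\le576R^{-5}sq$.

For $j\ne z_i$, part (c) gives $|y_i-x_iB_j|^2-|\epsilon_i|^2\ge q/R$. With (e), this yields
$$|y_i-x_i\hat B_j|-|y_i-x_i\hat B_{z_i}|\ge\frac{\sqrt q}{5R}.$$
A wrong new label therefore requires $\max_j|x_i(\theta_j-\hat B_j)|\ge\sqrt q/(10R)$. At most $57600R^{-3}s\le s/2$ observations satisfy this. □

*Proof of Theorem 3.1.* Let $(\theta,u)$ minimize $J$. Call a cluster $S$ large if $|S|\ge R^{-14}n$, and let $\bar B_S$ be the average of $B_{z_i}$ over $i\in S$. By (d), the matrix
$$Z=X_S^\top(Y_S-X_S\bar B_S)=\sum_{i\in S}\big[(x_i^\top x_i-I)(B_{z_i}-\bar B_S)+x_i^\top\epsilon_i\big]$$
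has Frobenius norm $O^*(\eta_0n\sqrt q)$. By (b) and (c), the residual sum of squares of a large cluster is
$$\|Y_S-X_S\bar B_S\|_F^2-\operatorname{tr}(Z^\top G_S^{-1}Z)=\sum_{i\in S}\big(\|B_{z_i}-\bar B_S\|_F^2+\sigma^2q\big)+O^*(\eta_0nq).$$
The other clusters hold at most $R^{-13}n$ observations. Also $\min J\le\sum_i|\epsilon_i|^2=n\sigma^2q+O^*(\eta_0nq)$. Therefore
$$\sum_{S\text{ large}}\ \sum_{i\in S}\|B_{z_i}-\bar B_S\|_F^2\le2R^{-13}nq .$$

Match a large cluster $S$ to $k$ if $\|B_k-\bar B_S\|_F^2\le q/(4R)$. Since $\|B_k-B_l\|_F^2>q/R$, each cluster has at most one match. All but $9R^{-12}n$ observations lie in a cluster matched to their own component. Every component is thus matched, so the matching is a bijection, and $u$ is close after relabeling.

A global minimizer is a fixed point of a K-means step for some tie-breaking. Lemma A.2 now forces $u=z$ and $\theta_k=\hat B_k$. □

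### A.2 The effect of one sweep

Assumptions 1–3 are in force through Section A.5. Let $\operatorname{sm}(f)_j=e^{f_j}/\sum_le^{f_l}$; this map is 1-Lipschitz in the maximum norm. Given the labels before a sweep, define
$$m_{kj}=\frac{|\mathcal I_k\cap S_j|}{n_k},\qquad \bar\rho=\frac n{n+\lambda},\qquad \bar\theta_j=\frac{\sum_{i\in S_j}B_{z_i}}{|S_j|+\lambda},$$
$$F_{ij}=\langle y_i,x_i\theta_j\rangle-\tfrac12|x_i\theta_j|^2+\tfrac12\kappa q|x_i|^2,\qquad \bar F_{kj}=\langle B_k,\bar\theta_j\rangle-\tfrac12\|\bar\theta_j\|_F^2 .$$
The last term of $F_{ij}$ does not depend on $j$, so $r_i=\operatorname{sm}(F_i/\tau)$. A superscript $+$ denotes the value after the sweep.

Call the labels *regular* if every $|S_j|+\lambda$, and every eigenvalue of every $G_{S_j}+\lambda I$, is at least $(n+\lambda)/(4R)$. This holds if $\lambda\ge n$. By Lemma A.2, it also holds if the labels are close.

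**Lemma A.3.** *For a sweep from regular labels, with probability at least $1-2n^{-10}$, for all $j,k$:*

*(i) $\frac1n\sum_i\max_j|F_{ij}-\bar F_{z_ij}|=O^*(\eta q(\bar\rho+\omega))$;*

*(ii) $\langle B_k,\theta_j-\bar\theta_j\rangle=O^*(\eta q(\bar\rho+\omega))$ and $\|\theta_j\|_F=O^*((\bar\rho+\sqrt\eta)\sqrt q)$;*

*(iii) $m_{kj}^+=n_k^{-1}\sum_{i\in\mathcal I_k}r_{ij}+O^*(n^{-1/2})$.*

We call such a sweep *typical*.

*Proof.* The matrix $\bar\theta_j$ is a nonnegative combination of the $B_k$ with coefficients summing to at most $\bar\rho$. The conditional mean $\hat\theta_j=\theta_j-\xi_j$ satisfies
$$(G_{S_j}+\lambda I)(\hat\theta_j-\bar\theta_j)=\sum_{i\in S_j}\big[(x_i^\top x_i-I)(B_{z_i}-\bar\theta_j)+x_i^\top\epsilon_i\big].$$
Regularity and (d) give $\|\hat\theta_j-\bar\theta_j\|_F=O^*(\eta\bar\rho\sqrt q)$. By (c),
$$\langle y_i,x_i\bar\theta_j\rangle-\tfrac12|x_i\bar\theta_j|^2=\bar F_{z_ij}+O^*(\bar\rho\sqrt q).$$
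By Cauchy–Schwarz and $\|X\|^2\le4n$, replacing $\bar\theta_j$ with $\hat\theta_j$ changes the left side by $O^*(\eta\bar\rho q)$ in mean absolute value over $i$.

It remains to add the noise. We have $x_i\xi_j\sim N(0,v_{ij}I_q)$, where
$$(1-4\bar\rho)\kappa|x_i|^2\le v_{ij}=\tau x_i(G_{S_j}+\lambda I)^{-1}x_i^\top\le\kappa|x_i|^2 .$$
Gaussian tail bounds give, with probability $1-n^{-10}$ and for all $i,j,k$,
$$|x_i\xi_j|^2=\kappa q|x_i|^2+O^*(\kappa p\bar\rho q+\kappa p\sqrt q),\qquad \langle y_i-x_i\hat\theta_j,x_i\xi_j\rangle=O^*(\sqrt{\kappa p})\,|y_i-x_i\hat\theta_j|,$$
$$\langle B_k,\xi_j\rangle=O^*(\sqrt{\kappa q}),\qquad \|\xi_j\|_F^2=O^*(\kappa pq).$$
Since $\kappa p\le\eta$ and $\kappa p\sqrt q\le\sqrt{\kappa pq}=\omega q\sqrt{p/n}\le\eta\omega q$, parts (i) and (ii) follow. Part (iii) is Hoeffding's inequality. □

Now put
$$\alpha=\frac{n\kappa q}{\tau^2},\qquad \rho=\frac n\lambda=\omega\sqrt\alpha,\qquad A_k=\alpha\hat w_k\beta_k,\qquad \alpha_*=R^{14}.$$
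Note that $\rho q/\tau=\alpha$ and $\omega q/\tau=\sqrt\alpha$. Call a sweep *hot* if $\alpha\le\alpha_*$. For a hot sweep $\rho=O^*(\omega)$, so all labels are regular. Moreover,
$$\bar\theta_j=\frac{\rho\sum_l\hat w_lm_{lj}B_l}{1+\rho\sum_l\hat w_lm_{lj}} .$$
Expanding in $\rho$ gives $\bar F_{kj}/\tau=f_{kj}+O^*(\mu+\omega^2)$, where
$$f_{kj}=A_km_{kj}-\rho\sum_l\hat w_l\big(A_km_{kj}m_{lj}+\tfrac12A_lm_{lj}^2\big). \tag{4}$$
By Lemma A.3, a typical hot sweep satisfies, in each coordinate,
$$m_k^+=\operatorname{sm}(f_k)+O^*(\eta+\omega^2), \tag{5}$$
and hence
$$m_k^+=\operatorname{sm}(A_km_k)+O^*(\omega). \tag{6}$$
Equation (6) is the mean-field Potts iteration. Equation (5) is precise enough to retain the repulsion in (4).

### A.3 Condensation and exclusion

Put $\gamma=1/(8R)$ and $\delta=\gamma/4$. From one sweep to the next, $A_k$ grows by a factor between $1$ and $(1-R^{-3})^{-2}\le1+\gamma^2/10$. At the start of a sweep, we call component $k$

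- *disordered* if $\max_j|m_{kj}-1/K|\le\sqrt\omega$;
- *ordered at $c$* if $A_k\ge(1+\gamma)K$ and $A_km_{kj}\le1+\delta$ for all $j\ne c$;
- *settled at $c$* if it is ordered at $c$, and $A_km_{kj}\le1-\delta$ and $|m_{kj}-m_{kj'}|\le\sqrt\omega$ for all $j,j'\ne c$.

If $k$ is ordered at $c$, then for $j\ne c$,
$$m_{kc}-m_{kj}\ge1-K(1+\delta)/A_k\ge\gamma/2. \tag{7}$$

**Lemma A.4.** *Along typical hot sweeps, the following hold.*

*(a) A disordered component stays disordered while $A_k\le(1-\gamma)K$.*

*(b) A component ordered at $c$ stays ordered at $c$. It is settled at $c$ within $n$ sweeps and then stays settled.*

*Proof.* Drop the index $k$. For (a), a Taylor expansion of (6) gives
$$|m_j^+-1/K|\le(A/K)\sqrt\omega+O^*(\omega)\le\sqrt\omega .$$

For (b), Jensen's inequality gives $\sum_le^{Am_l}\ge Ke^{A/K}$. We also have $te^{1-t}\le e^{-\gamma^2/3}$ for $t\ge1+\gamma$, and $e^{y-1}\le ye^{\delta^2}$ for $|y-1|\le\delta$. So if $Am_j\le y$ with $|y-1|\le\delta$, then
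$$A\operatorname{sm}(Am)_j\le(A/K)e^{-A/K}e^y\le(1-\gamma^2/4)y. \tag{8}$$
After the error in (6) and the change of temperature, $A^+m_j^+\le(1-\gamma^2/10)y$. Thus the component stays ordered. After $O(1/\gamma)$ sweeps, and from then on, $Am_j\le1-\delta$ for all $j\ne c$.

By (8) with $y=1-\delta$, for $j,j'\ne c$ we then have
$$|\operatorname{sm}(Am)_j-\operatorname{sm}(Am)_{j'}|\le\max_{l\ne c}\operatorname{sm}(Am)_l\cdot A|m_j-m_{j'}|\le(1-\delta)|m_j-m_{j'}| .$$
With (6), these differences fall below $\sqrt\omega$ within $O(\delta^{-1}\log n)$ further sweeps and stay there. □

The next lemma prevents two components from sharing a cluster.

**Lemma A.5.** *Consider typical hot sweeps that start with components $1,\dots,k-1$ settled at distinct clusters and components $k+1,\dots,K$ disordered. Call those $k-1$ clusters occupied and the others vacant. Let $(V_k)$ be the statement that $j\mapsto m_{kj}$ attains its maximum at a vacant cluster.*

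*(a) Each such sweep preserves $(V_k)$.*

*(b) If component $k$ is disordered and $A_k\le(1-\gamma)K$ throughout, then $(V_k)$ holds after $n$ such sweeps.*

*Proof.* Both claims are trivial for $k=1$. For $k\ge2$ we have $\alpha\ge A_1\ge1$, so $\rho\ge\omega$ and $A_k\ge1/(2R^2)$.

Let $a$ be occupied, let $b$ be vacant, and put $d=m_{ka}-m_{kb}$. By (4),
$$f_{ka}-f_{kb}=A'd-\rho\sum_{l\ne k}\hat w_l(m_{la}-m_{lb})\Big(A_km_{kb}+\tfrac12A_l(m_{la}+m_{lb})\Big),$$
where $A'=A_k+O^*(\omega)>0$. Consider the component $l$ settled at $a$. By (7) and $A_lm_{la}\ge1$, its summand is at least $\frac1{2R}\cdot\frac\gamma2\cdot\frac12=\gamma^2$. Every other $l\ne k$ has $|m_{la}-m_{lb}|\le2\sqrt\omega$. Hence
$$f_{ka}-f_{kb}\le A'd-\gamma^2\omega/2. \tag{9}$$

For (a), take $b$ to maximize $m_{kj}$. Then $d\le0$ and $\operatorname{sm}(f_k)_b\ge1/(2K)$. By (9),
$$\operatorname{sm}(f_k)_b-\operatorname{sm}(f_k)_a\ge\gamma^2\omega/(8K).$$
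This exceeds twice the error in (5). So $m_{kb}^+>m_{ka}^+$ for every occupied $a$.

For (b), the mean value theorem gives $\operatorname{sm}(f_k)_a-\operatorname{sm}(f_k)_b=\Lambda(f_{ka}-f_{kb})$, with $\Lambda$ between these two probabilities. Since $k$ is disordered, $\Lambda=(1+O^*(\sqrt\omega))/K$, and so $\Lambda A'\le1$. By (5) and (9),
$$d^+\le\max(d,0)-\gamma^2\omega/(4K).$$
Initially $d\le2\sqrt\omega$. So $d$ becomes negative within $O^*(\omega^{-1/2})\le n$ sweeps and stays negative. □

### A.4 Leaving unstable states

The error term in (6) could in principle hold a component at an unstable fixed point. We rule this out using the exact Gibbs structure of the sweep.

**Lemma A.6.** *Fix a temperature with $(1+\gamma)K\le A_k\le(1+2\gamma)K$. From any labels, with probability at least $1-R^{-3}$, component $k$ is ordered after one of the first $M/2$ sweeps.*

*Proof.* Here $1\le\alpha\le4R^3$, so the sweeps are hot. They alternate the two conditional laws of $\pi(\theta,u)\propto e^{-H}$, where
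$$H=\sum_j\frac{\|\theta_j\|_F^2}{2\kappa}+\frac{J(\theta,u)}{2\tau}.$$
Write $e^{-V(\theta)}=\sum_ue^{-H(\theta,u)}$.

*Step 1: some sweep dissipates little entropy.* Integrating out $\theta$ gives
$$\pi(u)\propto\prod_j\det(I+G_{S_j}/\lambda)^{-q/2}\exp\Big(\frac{\|(G_{S_j}+\lambda I)^{-1/2}X_{S_j}^\top Y_{S_j}\|_F^2}{2\tau}\Big).$$
The exponents sum to a number between $0$ and $\|X\|^2\|Y\|_F^2/(2\lambda\tau)\le6n\alpha$. Each log-determinant is within $8p\rho^2$ of $\operatorname{tr}G_{S_j}/\lambda$, and these traces have a sum that does not depend on $u$. Since $qp\rho^2=\alpha n\kappa p$, we get $\min_u\pi(u)\ge\exp(-O^*(n))$.

Let $u^t$ be the labels before sweep $t$, and let $\theta^t$ be the coefficients drawn in it. Let $\mathcal K_t(\theta)$ be the Kullback–Leibler divergence of the law of $u^t$ given $\theta^t=\theta$ from $\pi(u\mid\theta)$. Write $\mathrm{KL}(\cdot)$ for the divergence of a marginal law from the corresponding marginal of $\pi$. The chain rule and data processing give
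$$\mathrm{KL}(u^t)=\mathrm{KL}(\theta^t)+\mathbb E\,\mathcal K_t(\theta^t)\ge\mathrm{KL}(u^{t+1})+\mathbb E\,\mathcal K_t(\theta^t).$$
As $\mathrm{KL}(u^1)=O^*(n)$ and $M\ge R^Cn$, some $t\le M/2$ has $\mathbb E\,\mathcal K_t(\theta^t)=O^*(R^{-C})$. Fix this $t$. Let $\nu$ be the density of $\theta^t$, which is a finite mixture of Gaussians.

Define $\phi(\theta)=\operatorname{sm}\big((\langle B_k,\theta_j\rangle/\tau)_j\big)$. In a typical sweep, $\langle B_k,\theta_j\rangle/\tau$ is within $O^*(\omega)$ of $A_km_{kj}$, and so is $F_{ij}/\tau$ on average over $i\in\mathcal I_k$. Hence, for a suitable absolute $c_0$, the set
$$\Omega=\Big\{\theta:\ \|\theta\|_F^2\le R^{c_0}\omega q,\quad \frac1{n_k}\sum_{i\in\mathcal I_k}\max_j|r_{ij}-\phi_j|\le R^{c_0}\omega\Big\}$$
has $\nu(\Omega^c)\le2n^{-10}$. Here $\|\theta\|_F^2=\sum_j\|\theta_j\|_F^2$.

*Step 2: the scores of $\nu$ and $\pi$ are close.* Fix clusters $a\ne b$ and put $W=\tau B_k/(q\beta_k)$. Let $\partial$ be the derivative in the direction that adds $W$ to $\theta_a$ and subtracts $W$ from $\theta_b$. Up to a term independent of $u$, we have $\partial H=-\sum_ig_i(u_i)$, where
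$$g_i(a)=\frac{\langle y_i-x_i\theta_a,x_iB_k\rangle}{q\beta_k},\qquad g_i(b)=-\frac{\langle y_i-x_i\theta_b,x_iB_k\rangle}{q\beta_k},$$
and $g_i(j)=0$ otherwise. By Lemma A.1,
$$Q(\theta):=\sum_i\max_jg_i(j)^2=O^*\big(n(1+\|\theta\|_F^2/q)\big).$$

Differentiating the two mixtures gives $\partial\log\nu=-\mathbb E[\partial H(\theta,u^t)\mid\theta^t=\theta]$ and $\partial V=\mathbb E_\pi[\partial H\mid\theta]$. So $\Gamma=\partial\log\nu+\partial V$ is the difference between the means of $\sum_ig_i(u_i)$ under the two conditional laws.

Under $\pi(u\mid\theta)$ the labels are independent. Hoeffding's lemma and the variational formula for relative entropy therefore give $\Gamma^2\le2Q\mathcal K_t$. We also have the trivial bound $\Gamma^2\le4nQ$. Use the first bound on $\Omega$. On $\Omega^c$ use the second, with Cauchy–Schwarz and $\mathbb E_\nu Q^2=O^*(n^2)$. This yields
$$\mathbb E_\nu\Gamma^2=O^*(nR^{-C}). \tag{10}$$

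*Step 3: two competing clusters create negative curvature.* We have
$$\partial^2V=\frac{2\|W\|_F^2}\kappa+\frac1\tau\sum_i(r_{ia}+r_{ib})|x_iW|^2-\sum_i\operatorname{Var}_{r_i}(g_i).$$
The first term equals $2n_k/A_k$. The second is at most $4n\tau/(q\beta_k)=O^*(n\omega)$. In particular, $\partial^2V\le O^*(n)$ everywhere.

Let $g=\mathbf 1_a-\mathbf 1_b$. Then
$$\operatorname{Var}_{r_i}(g)=r_{ia}+r_{ib}-(r_{ia}-r_{ib})^2\ge2\min(r_{ia},r_{ib}).$$
For $i\in\mathcal I_k$, Lemma A.1(c) gives $\max_j|g_i(j)-g(j)|=O^*(q^{-1/2})(1+|x_i\theta_a|+|x_i\theta_b|)$. On $\Omega$, this averages to $O^*(\sqrt\omega)$. Since $\operatorname{Var}(g_i)\ge\operatorname{Var}(g)-2\max_j|g_i(j)-g(j)|$, on $\Omega$ we obtain
$$\partial^2V\le\frac{2n_k}{A_k}\big(1-A_k\min(\phi_a,\phi_b)\big)+O^*(n\sqrt\omega).$$

Let $\psi$ be the function of $A_k\min(\phi_a,\phi_b)$ that is $0$ below $1+\delta/4$, is $1$ above $1+\delta/2$, and is linear between. Along our direction the arguments of $\phi$ move at speed at most one, so $\partial\psi=O^*(1)$. The last display gives
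$$\partial^2V\le-nR^{-4}\qquad\text{on }\Omega\cap\{\psi>0\}. \tag{11}$$

*Step 4: this region has little mass.* Put $\Psi=\psi\sqrt\nu$. We use the integration by parts underlying the Witten Laplacian. It is valid because $\nu$ has Gaussian tails and the derivatives of $V$ grow polynomially:
$$-\int\Psi^2\,\partial^2V=\int\big(\partial\Psi+\tfrac12\Psi\,\partial V\big)^2-\int\big(\partial\Psi-\tfrac12\Psi\,\partial V\big)^2\le\mathbb E_\nu\big(\partial\psi+\tfrac12\psi\Gamma\big)^2 .$$
By (10), the right side is $O^*(1+nR^{-C})$. By (11), the left side is at least $nR^{-4}\nu(\Omega\cap\{\psi=1\})-O^*(n^{-9})$. Hence $\nu(\psi=1)=O^*(R^{-C})$.

Take a union bound over $a,b$. With probability at least $1-R^{-3}$, sweep $t$ is typical and at most one $j$ has $A_k\phi_j\ge1+\delta/2$. On that event $m_k^+=\phi+O^*(\omega)$, so component $k$ is ordered. □

### A.5 Proof of Theorem 3.2

**Lemma A.7.** *If $\alpha\ge\alpha_*$, a typical sweep from close labels produces close labels.*

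*Proof.* Here $\bar\rho\ge\omega/2$ and $\bar\rho q/\tau=\alpha/(1+\omega\sqrt\alpha)\ge\alpha_*/2$. Closeness gives $\bar\theta_j=\rho_jB_j+E_j$, where
$$\frac{\bar\rho}{4R}\le\rho_j=\frac{|S_j\cap\mathcal I_j|}{|S_j|+\lambda}\le\bar\rho,\qquad \|E_j\|_F\le4R^{-9}\bar\rho\sqrt q .$$
Hence $\bar F_{kk}\ge\bar\rho q\,(R^{-2}/8-8R^{-9})$, while $\bar F_{kj}\le\bar\rho q\,(\mu+4R^{-9})$ for $j\ne k$.

By Lemma A.3(i) and Markov's inequality, all but $O^*(\eta n)$ observations have $F_{iz_i}-F_{ij}\ge\bar\rho q/(20R^2)$ for every $j\ne z_i$. Each of these has $1-r_{iz_i}\le Ke^{-R^{12}/40}$. By Lemma A.3(iii), the new fraction of wrong labels is at most $O^*(\eta)+Ke^{-R^{12}/40}\le R^{-10}$. □

*Proof of Theorem 3.2.* At $T_1$ we have $\alpha\le4\omega^2$. At $T_L$ we have $\alpha\ge4\omega^2n^2>\alpha_*$. Let $\ell_k$ be the first level at which $A_k\ge(1+\gamma)K$. At that level, $A_k\le(1+2\gamma)K$ and $\alpha\le4R^3$.

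Assumption 2 and Lemma A.1(a) give $A_k\ge(1+4\gamma)A_{k+1}$. Therefore
$$A_l\le(1-\gamma)K\quad\text{for all }l>k,\text{ through level }\ell_k. \tag{12}$$
In particular, $1<\ell_1<\dots<\ell_K$.

With probability at least $1-2n^{-5}-KR^{-3}$, two things hold. Every sweep from regular labels is typical, by Lemma A.3. Each component $k$ becomes ordered in the first half of level $\ell_k$, by Lemma A.6. The rest of the proof is deterministic on this event.

We claim that at the end of level $\ell_k$, components $1,\dots,k$ are settled at distinct clusters, the others are disordered, and $(V_{k+1})$ holds if $k<K$. The corresponding statement for $k=0$ holds after the first sweep, by (6).

Assume the claim for $k-1$. Until the end of level $\ell_k$, the components after $k$ stay disordered, by (12) and Lemma A.4(a). The components before $k$ stay settled, by Lemma A.4(b). So $(V_k)$ persists, by Lemma A.5(a).

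In the first half of level $\ell_k$, component $k$ becomes ordered at some cluster $c$. By (7), $c$ is the unique maximizer of $m_{kj}$, so $c$ is vacant. After $n$ more sweeps, component $k$ is settled at $c$. If $k<K$, then after $n$ further sweeps $(V_{k+1})$ holds and persists, by Lemma A.5. Since $M/2\ge2n$, the claim follows.

Relabel the clusters so that component $k$ is settled at cluster $k$. All components are still ordered at the start of the first level with $\alpha\ge\alpha_*$. The fraction of wrong labels is then at most
$$2K/\min_kA_k\le4R^3/\alpha_*\le R^{-10}.$$
By Lemma A.7, the labels remain close until the cooling ends. By Lemma A.2, $\lceil\log_2n\rceil$ K-means steps remove all wrong labels. The last step returns $((\hat B_1,\dots,\hat B_K),z)$, which is the global minimizer by Theorem 3.1. Including the event of Lemma A.1, the total failure probability is at most $2/R$. □

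### A.6 Proof of Corollary 3.3

Since $p\ge q\ge R^{7C}$, Gaussian concentration gives $\|B_k\|\le1$, $\beta_k\ge1/10$ and $\mu\le q^{-1/2}$ with probability at least $1-1/R$.

For uniform weights, $P(w_k<1/R)\le K/R$. The variable $\log(w_k/w_l)$ is logistic, with density at most $1/4$, and is independent of the matrices. So each pair has $|\log(w_k\beta_k/(w_l\beta_l))|<1/R$ with probability at most $1/(2R)$. Thus Assumptions 1 and 2 and the bound on $\mu$ hold, except with probability $(1+5K^2/4)/R$.

Finally, $\omega=q^{-1/3}\le R^{-C}$ and
$$\eta/\omega\le2q^{-1/6}+\sqrt{pq^{2/3}/n}+pq^{2/3}/n\le R^{-C}.$$
So Assumption 3 holds and Theorem 3.2 applies. The total failure probability is at most $(3+5K^2/4)/R\le2K^2/R$. □

### A.7 Proof of Theorem 4.1

Put $h=Kp/n$ and $\chi=\sqrt{p/n}+\sqrt{n/(pq)}$. Then $p^{-1/2}\le q^{-1/2}\le\chi\le2R^{-C/2}$.

Let $\bar B=\sum_kw_kB_k$, $e_i=y_i-x_i\bar B$ and $v=\mathbb E|e_i|^2$. Then $\mathbb E[e_i\mid x_i]=0$. Given $z_i$, the vector $e_i$ is Gaussian with covariance at most $5I$. Also
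$$\|B_k-\bar B\|_F\ge\langle B_k-\bar B,B_k\rangle/\sqrt q\ge\sqrt q/(2R^2).$$
So $q/(4R^4)\le v\le5q$, and with high probability $|e_i|^2\ge q/(5R^4)$ for all $i$.

Condition on the initial clusters, whose sizes are $(n/K)(1+O^*(n^{-1/2}))$. For each $i,j$, let $S=S_j\setminus\{i\}$ and $Z_S=\sum_{l\in S}x_l^\top e_l$. The least squares fit on $S$ is $\bar B+\Delta_{ij}$, where $\Delta_{ij}=G_S^{-1}Z_S$. We claim that for all $i,j,k$,
$$\|\Delta_{ij}\|^2=O^*(h),\qquad \|\Delta_{ij}\|_F^2=hv(1+O^*(\chi)),\qquad \langle B_k-\bar B,\Delta_{ij}\rangle=O^*(\chi hq). \tag{13}$$

Gaussian singular value bounds give $G_S=(n/K)(I+O^*(\chi))$ in operator norm. Bernstein's inequality on a net gives $\|Z_S\|^2=O^*(np)$, since $q\le p\le n$. This proves the first estimate.

For the second, let $N=|S_j|$. The variable $\|Z_{S_j}\|_F^2$ has mean $Npv(1+O(1/p))$. Its variance is at most
$$N\,\mathbb E|x_1|^4|e_1|^4+2N^2\,\mathbb E\langle x_1,x_2\rangle^2\langle e_1,e_2\rangle^2=O(Np^2q^2+N^2pq^2).$$
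By Chebyshev's inequality, its relative error is $O^*(p^{-1/2})$ for all $j$, with probability $1-R^{-2}$. Deleting one observation changes $Z_{S_j}$ by $O^*(\sqrt{pq})$ in Frobenius norm, a relative change of $O^*(n^{-1/2})$.

For the third, put $D=B_k-\bar B$ and condition on predictors with $\max_{l,k'}|x_lB_{k'}|^2\le2q$. Then $\langle D,\Delta_{ij}\rangle=\sum_{l\in S}\langle x_lG_S^{-1}D,e_l\rangle$ is a sum of independent centered terms. It is sub-Gaussian with variance proxy $O(q\operatorname{tr}(D^\top G_S^{-1}D))=O^*(q^2/n)$. Since $q/\sqrt n\le\chi hq$, (13) follows.

The matrix $\Delta_{ij}$ is independent of observation $i$. By Hanson–Wright,
$$|x_i\Delta_{ij}|^2=\|\Delta_{ij}\|_F^2+O^*(h\sqrt q),\qquad \langle e_i,x_i\Delta_{ij}\rangle=\langle B_{z_i}-\bar B,\Delta_{ij}\rangle+O^*(\sqrt{hq}).$$
Both error terms are $O^*(\chi hq)$, so for all $i,j$,
$$|e_i-x_i\Delta_{ij}|^2=|e_i|^2+hv+O^*(\chi hq).$$
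Apart from the use of Chebyshev's inequality, all failure probabilities sum to $O(1/n)$.

For $j\ne u_i$, the vector $e_i-x_i\Delta_{ij}$ is the actual residual of observation $i$ under the fit on $S_j$. For $j=u_i$, the Sherman–Morrison formula divides it by $1+x_iG_S^{-1}x_i^\top\ge1+h/2$. So every observation prefers its initial cluster by at least $hq/(20R^4)$ in squared residual. This proves (a).

For (b), let $\theta_j$ be the least squares fit on $S_j$. Suppose the responsibilities $r_{ij}$ are within $n^{-10}$ of $\mathbf 1\{u_i=j\}$. The weighted fit then differs from $\theta_j$ by
$$\Big(\sum_ir_{ij}x_i^\top x_i\Big)^{-1}\sum_i\big(r_{ij}-\mathbf 1\{u_i=j\}\big)x_i^\top(y_i-x_i\theta_j),$$
which has Frobenius norm $O^*(n^{-10}\sqrt q)$. Each squared residual changes by $O^*(n^{-9}q)$, so a margin of $hq/(40R^4)$ remains. The next responsibilities are therefore within $K\exp(-hq/(80R^5))$ of the initial indicators. This is at most $n^{-10}$, because $hq\ge R^C$ and $\log n\le R$. Induction completes the proof. □
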